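# Plan Existence in Probabilistic Domains by Tossing Coins Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that deciding the existence of a small totally ordered or acyclic plan in a succinct probabilistic domain is $\mathrm{NP}^{\mathrm{PP}}$-complete. The domain runs an oracle machine, and the plan announces the count behind each oracle answer. Each announcement defines a coin that is fair exactly when the announcement is true. The domain tosses this coin twice and continues only if the outcomes differ. The proof needs no characterization of $\mathrm{NP}^{\mathrm{PP}}$, no intermediate complete problem, and no construction for merging queries.

## 1 INTRODUCTION

A planner whose actions have random effects must find a plan that is likely to succeed and small enough to write down. Goldsmith, Littman, and Mundhenk (1997) determined the complexity of this task in succinctly represented domains. They showed that evaluating a totally ordered or acyclic plan is PP-complete. Their main result, Theorem 2.2, is that deciding whether a good small plan exists is $\mathrm{NP}^{\mathrm{PP}}$-complete.

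The difficult half is hardness. An $\mathrm{NP}^{\mathrm{PP}}$ machine asks many adaptive questions and relies on both positive and negative answers, whereas a plan is judged by a single inequality. The original paper refers elsewhere for this half. Its journal version (Littman, Goldsmith, & Mundhenk 1998) reduces from the problem E-MAJSAT, whose hardness rests on Torán's (1991) theorem that $\mathrm{NP}^{\mathrm{PP}}=\exists\cdot\mathrm{PP}$. That theorem carries the difficulty.

The closest earlier argument is Monniaux's (2022) elementary proof of Torán's theorem. It guesses the exact count behind every query and packs these counts into the digits of one number. It then converts the resulting equality into an inequality with a quadratic gadget tailored to the guess. One can instead use the closure properties of gap functions (Fenner, Fortnow, & Kurtz 1994). One can also, as Hemaspaandra (2017) notes, merge the queries using the closure of PP under truth-table reductions (Fortnow & Reingold 1996).

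The proof below never merges the queries. It tests each one as it arises, in such a way that a true count passes with probability $1/2$ and a false count with less. The probabilities multiply as the plan executes, so one threshold, known in advance, checks every answer.

This arrangement is the contribution; its ingredients are old. Guessing exact counts comes from Torán (1991), and shifting a count by padding goes back to Simon (1975) and Gill (1977). Testing equality with a quadratic is standard, and our test is essentially the symmetric case of Monniaux's gadget, in the form of von Neumann's (1951) pair of tosses. Azar and Micali (2012) also make a true count the unique maximizer of an expected reward. Machine configurations serve as planning states in Bylander (1994) and in Theorem 3.1 of the original paper.

### 1.1 REPRESENTING DOMAINS

A domain $M=\langle\mathcal S,s_0,\mathcal A,t,\mathcal G\rangle$ has states $\mathcal S$, initial state $s_0$, actions $\mathcal A$, and goal states $\mathcal G$. Action $a$ leads from $s$ to $s'$ with probability $t(s,a,s')$. We use the *circuit representation* of the original paper: states are bit strings, and circuits output $t(s,a,s')$ in binary. Goal states are also recognized by a circuit. Section 3 treats other representations.

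A program can be viewed as a domain. Let $T$ be a one-tape Turing machine with two special instructions. A *read* writes a bit supplied from outside, and a *flip* writes a fair random bit. Suppose $T$ on input $x$ always halts within $H\ge|x|$ steps.

The domain $M(T,x)$ has as states the configurations of $T$, encoded in $O(H)$ bits. It starts in the initial configuration, and its goals are the accepting configurations. Its actions are $0$ and $1$, and

$$t(s,a,s')=\tfrac12\,\bigl|\{e\in\{0,1\}:\mathrm{next}(s,a,e)=s'\}\bigr|.$$

Here $\mathrm{next}(s,a,e)$ is the result of one step from $s$, using $a$ if the step is a read and $e$ if it is a flip. A string with no legal successor is left unchanged. Since $t$ is computable in polynomial time, circuits for it can be built in time polynomial in $H$.

### 1.2 EXAMPLE DOMAIN

A bag holds four tokens marked $1,0,1,1$. The agent announces a number $c\in\{0,\dots,4\}$. The domain adds $c$ tokens marked $0$ and $4-c$ tokens marked $1$, and then draws twice with replacement. The goal is reached if the two marks differ.

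| announcement $c$ | 0 | 1 | 2 | 3 | 4 |
| --- | --- | --- | --- | --- | --- |
| success probability | 7/32 | 12/32 | 15/32 | **16/32** | 15/32 |

The agent achieves probability $1/2$ only by announcing the original number of ones. Whoever sets the threshold $1/2$ need not know that number.

### 1.3 TYPES OF PLANS

A *totally ordered* plan is a sequence of actions. An *acyclic* plan is a loop-free finite controller with an action at each step. After each action, the current step and a label computed from the new state determine the next step, if there is one. The labeling is part of the plan and is given in an efficiently evaluable form, such as a circuit. Totally ordered plans are a special case.

Execution ends when a goal is reached or the plan has no next step. The *value* of a plan is its probability of reaching a goal, and its *size* is the length of its description.

### 1.4 DECISION PROBLEMS

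In *plan evaluation*, the input is a domain, a plan, and a rational threshold $\theta\in(0,1]$. The question is whether the plan has value at least $\theta$.

In *plan existence*, the input is a domain, a threshold $\theta$, and a size bound $z$ in unary. The question is whether some plan of the given type has size at most $z$ and value at least $\theta$. Completeness is with respect to polynomial-time many-one reductions.

### 1.5 COMPLEXITY BACKGROUND

For a polynomial-time predicate $R$ and a polynomial $p\ge1$, put $K=K(y)=2^{p(|y|)}$ and define the *count*

$$f(y)=\bigl|\{r: 0\le r<K \text{ and } R(y,r)\}\bigr|.$$

The class PP consists of the sets $\{y:f(y)>K/2\}$. Equivalently, a set is in PP if some polynomial-time coin-flipping machine accepts with probability above $1/2$ exactly on its members. The class $\mathrm{NP}^{\mathrm{PP}}$ consists of the sets accepted in nondeterministic polynomial time with an oracle in PP.

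For an integer $0\le c\le K$, define the coin $C(y,c)$ as follows. Draw $r$ uniformly from $\{0,\dots,2K-1\}$. Report heads if either $r<K$ and $R(y,r)$ holds, or $r\ge K+c$. A toss takes polynomial time, and $f(y)+K-c$ values of $r$ give heads, so

$$\Pr[C(y,c)\text{ shows heads}]=\frac12+\frac{f(y)-c}{2K}.\tag{1}$$

Thus **the coin is fair if and only if $c=f(y)$**. Equation (1) also shows that deciding whether $f(y)>c$ is in PP.

### 1.6 SUMMARY OF RESULTS

Section 2 proves both completeness results, numbered as in the original paper. Table 1 compares the hardness proof for plan existence with the one obtained by combining Monniaux (2022) with Littman, Goldsmith, and Mundhenk (1998).

Table 1: Steps in the two hardness proofs.

| task | earlier route | this paper |
| --- | --- | --- |
| combine the queries | recursive formula packing counts into digits | no construction |
| test equality | quadratic gadget with two cases | two tosses of $C(y,c)$ |
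| set the threshold | depends on the guess, then converted to a majority | $2^{-m}$ for $m$ queries |
| obtain a domain | encode in E-MAJSAT, then evaluate the formula in a domain | run the program |

## 2 ACYCLIC PLANS

We begin with evaluation, which supplies the upper bound for existence.

**Theorem 2.1** *Evaluating a totally ordered or acyclic plan is* PP*-complete.*

**Proof** For hardness, let $T$ on input $y$ draw $r<K$ uniformly and accept if $R(y,r)$ holds. Let $H$ bound its running time. Every sequence of $H$ actions in $M(T,y)$ has value $f(y)/K$, so the threshold $1/2+1/K$ decides whether $f(y)>K/2$.

For membership, let the plan have $n$ steps. Let $D$ be a common denominator for the transition probabilities; for circuits with $b$ output bits, take $D=2^b$. Call a state sequence $\sigma=(s_0,\dots,s_j)$ *successful* if $s_j$ is its first goal state and the plan, run along $\sigma$, does not stop earlier. Then $j\le n$, and the plan determines the actions $a_1,\dots,a_j$ taken along $\sigma$. The integer

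$$W(\sigma)=D^n\prod_{i=1}^{j}t(s_{i-1},a_i,s_i)$$

is computable in polynomial time.

The value of the plan, multiplied by $D^n$, is the number of pairs $(\sigma,u)$ with $\sigma$ successful and $u\in\{1,\dots,W(\sigma)\}$. These pairs have polynomial length and are recognizable in polynomial time, so their number is a count. We must decide whether it exceeds $\lceil\theta D^n\rceil-1$, which is a PP question by (1). ∎

For the main theorem, we replace each oracle call by the game of Section 1.2.

**Theorem 2.2** *Plan existence is* $\mathrm{NP}^{\mathrm{PP}}$*-complete, both for totally ordered plans and for acyclic plans.*

**Proof** For hardness, let $L$ be accepted by a nondeterministic polynomial-time machine $N$ with oracle $\{y:f(y)>K/2\}$. By adding a clock and dummy queries, we may assume that every run on $x$ takes polynomial time and makes exactly $m=m(|x|)$ queries, whatever answers it receives. Let $\ell$ be a polynomial bound on the number of bits needed to list the choices of a run together with one $(p(|y|)+1)$-bit number for each query $y$.

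Let $T$ be the following program on input $x$.

1. Read a string $w$ of $\ell$ bits.
2. Simulate $N$ on $x$, taking its nondeterministic choices from $w$. At a query $y$, take the next number $c$ from $w$, rejecting if $c>K$. **Toss $C(y,c)$ twice, and reject if the outcomes agree.** Otherwise continue, answering "yes" exactly when $c>K/2$.
3. Accept if and only if $N$ accepts.

Let $H$ be a polynomial bound on the running time of $T$, and let $z$ be a polynomial bound on the size of $H$-step totally ordered plans. The reduction outputs the domain $M(T,x)$, the threshold $2^{-m}$, and the bound $z$.

Write $v(w)$ for the probability that $T$ accepts after reading $w$. The string $w$ alone determines the simulated run, including its queries $y_i$ and announcements $c_i$. The tosses can only cut that run short. If the run rejects or has an announcement out of range, then $v(w)=0$. Otherwise, with $h_i$ the probability of heads for $C(y_i,c_i)$,

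$$v(w)=\prod_{i=1}^{m}2h_i(1-h_i).$$

Each factor lies in $[0,1/2]$ and equals $1/2$ exactly when its coin is fair. By (1), therefore, $v(w)\ge2^{-m}$ if and only if the run accepts and $c_i=f(y_i)$ for all $i$. Such a run is an accepting run of $N$ with correct oracle answers. Conversely, an accepting run with correct answers, together with its true counts, supplies such a $w$. Hence

$$x\in L\iff v(w)\ge2^{-m}\text{ for some }w.\tag{2}$$

No coin is flipped during step 1, and actions have no effect after it. So any acyclic plan that completes step 1 supplies one fixed string $w$ and has value at most $v(w)$. A plan that stops sooner has value $0$. Conversely, $v(w)$ is the value of an $H$-step totally ordered plan that plays the bits of $w$ at the read steps. By (2), the reduction is correct for both types of plan.

For membership, guess a plan of the required type and of size at most $z$, and evaluate it with one PP query as in Theorem 2.1. ∎

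The characterization on which the earlier proof depends now follows as a by-product.

**Corollary 2.1 (Torán 1991)** *A set $L$ is in* $\mathrm{NP}^{\mathrm{PP}}$ *if and only if there are a set $B\in\mathrm{PP}$ and a polynomial $\ell$ such that $L=\{x:(x,w)\in B\text{ for some }w\in\{0,1\}^{\ell(|x|)}\}$.*

**Proof** Any set of this form is accepted by guessing $w$ and querying $B$. For the converse, use (2). The quantity $2^Hv(w)$ is a count, so the condition $v(w)\ge2^{-m}$ is in PP by (1). ∎

## 3 OTHER REPRESENTATIONS

The original paper also asserts its results for probabilistic state-space operators (PSOs) and two-stage temporal Bayes networks (2TBNs). Our domains can be written directly in either form.

**Theorem 3.1** *Theorems 2.1 and 2.2 hold for domains given by PSOs or 2TBNs.*

**Proof** For hardness, it suffices to express $M(T,x)$ in each form.

For PSOs, store the head position, control state, and tape symbols in binary. Give each action one case for each combination of position, control state, and symbol at that position. These polynomially many cases are exclusive and exhaustive. A flip has two equally likely effects, and every other instruction has one. Cases with no legal successor change nothing.

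For 2TBNs, let each tape cell record its symbol and, if the head is there, the control state. Choose codes for the symbols $0$ and $1$ that differ in a single bit. Given the action, each new bit of a cell is determined by that cell and its two neighbors, except that the one bit written by a flip is fair. Thus each variable has a constant-size table with entries $0$, $1/2$, and $1$. Let $T$ return to its first cell before accepting, so that the goal is a condition on that cell.

For membership, the proof of Theorem 2.1 needs only that $t$ is computable in polynomial time and that its values have a known common denominator of polynomial length. Here $t$ is a sum of effect probabilities or a product of table entries. The product of all denominators in the input serves as $D$. ∎

The conventions of Section 1.4 are also inessential. When $x\notin L$, no plan of any size meets the threshold. So if the size bound is to be the size of the domain, it suffices to pad the domain's description. If the value must strictly exceed the threshold, as in the journal version, use $2^{-m}-2^{-m-H}$. This works because all plan values in $M(T,x)$ are multiples of $2^{-H}$. The membership proof then compares its count with $\lfloor\theta D^n\rfloor$.

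## 4 CONCLUSIONS

The $\mathrm{NP}^{\mathrm{PP}}$-hardness of finding small plans comes down to the inequality $2h(1-h)\le1/2$ and its case of equality. Once every true announcement passes its test with the same known probability, running the tests in sequence checks them all. The same argument may give direct hardness proofs for other problems in which a choice is made first and a random process is then run on it.
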